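# Robustly Complete Output Feedback Motion Planning under Bounded Perception Error, with Sharp Memory Exponents in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Ozay and Berenson proved that their contraction-based planner returns safe output feedback plans if certain estimated constants are valid. Their planner can fail on solvable problems. For Lipschitz plants with compact convex state, initial and input sets and a valid Lipschitz perception error bound, we give a planner that is safe without contraction metrics and succeeds whenever any causal policy succeeds with a prescribed margin $\mu$. Our main contribution is its cost. In discrete time and dimension $n\ge2$, let $D$ bound the state uncertainty under that policy, and let $R=D/\mu$. If the model departs from convexity by at most $\mu/8$ at scale $D$, our controller stores $R^{(n-1)/(n+1)}$ bits, up to a logarithmic factor, and planning time is exponential in this quantity. The standard subset construction stores order $R^n$ bits. For time-varying discrete-time problems, we prove that $(n-1)/(n+1)$ is the optimal exponent, and that it becomes $n$ once the departure from convexity may be a large enough constant multiple of $\mu$. The memory lower bounds are unconditional; those on time assume the Exponential Time Hypothesis. For smooth continuous-time models and margins above a multiple of $D^2$, the upper bound holds with $R=O(D/\mu^2)$.

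## 1 Introduction

A robot that acts on camera images knows its state only approximately, and its planner has to account for this. Chou, Ozay and Berenson [1] do so for the output feedback motion planning problem (OFMP). They bound the error of a learned perception module, turn this bound into a tube using contraction theory, and search for a collision-free tube. Their main theorem [1, Thm. 2] states that any plan returned by this planner, CORRT, is safe and reaches the goal. It requires a control contraction metric (CCM), an observer contraction metric (OCM), a valid Lipschitz constant $L_{\Delta k}$ for the controller error, and a valid perception error bound.

When CORRT finds no plan, the task may still be solvable. We want a planner whose failure proves that no robust solution exists. There are two obstacles.

1. A safe policy may have to choose its route from what it sees, so that no single convex tube describes it.
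2. General policies depend on the set of states consistent with past observations. Storing a set of diameter $D$ on a grid of spacing $\mu$ takes about $R^n$ bits, where $R=D/\mu$. Planning over such sets is doubly exponential in $n$.

We handle the first obstacle by solving a game over state estimates. For the second, we keep only a window of recent readings and a few points that summarize the state at the start of the window. We show that the error of this summary can be spread along the window and absorbed by the margin. Our contributions are:

- A terminating planner for the model of [1], with Lipschitz data and compact convex state, initial and input sets. It keeps the safety guarantee, needs no CCM, OCM or $L_{\Delta k}$, and is complete against all causal policies with margin $\mu$ (Theorem 2).
- In discrete time, a reduction of the memory exponent from $n$ to $(n-1)/(n+1)<1$, provided the convexity defect of the model is at most $\mu/8$. Planning is then singly exponential in $n$ (Theorem 1).
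- Lower bounds for time-varying discrete-time problems. They show that this exponent is optimal and that the condition on the defect cannot be relaxed by more than a factor depending on $n$ (Theorem 3).

As in [1], validity of the perception error bound is an assumption.

## 2 Related Work

The closest work certifies tubes under output feedback. Besides [1], this includes nonlinear model predictive control with online estimation bounds [2], joint observer and controller funnels [3], and VISION-SLS [4], which optimizes a nominal trajectory together with affine feedback on learned visual features. These methods scale much further than ours, but each searches a restricted class of controllers. We compare against every causal policy.

A second line of work plans over information sets [5] using the subset construction [6]. Majumdar, Ozay and Schmuck [7] give an output feedback procedure that is complete relative to the existence of a suitable finite abstraction. Dave et al. [8] bound the loss from quantizing information sets. Completeness up to a margin follows Liu's treatment of state feedback [9]. Gridding and the subset construction already give such completeness with exponent $n$; we use this as a fallback and claim no novelty for it. When information sets are convex, approximating them by polytopes takes order $R^{(n-1)/2}$ vertices [10]. We are not aware of an earlier exponent that stays below one in all dimensions.

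Lastly, finite windows are a familiar device. Moving horizon estimation combines a window with a smoothed summary of the past [11], and windows are used in set-membership filtering [12]. Our summaries are kernels in the sense of computational geometry [13], with sizes taken from [14]. For stochastic partially observed problems, filter stability gives short-memory policies [15, 16], and lower bounds on time and memory appear in [16, 17]. Our argument assumes no filter stability. Its new step joins the window to the summary in a way that preserves worst-case feasibility.

## 3 Preliminaries and Problem Statement

Norms are Euclidean unless marked, $\mathbb B$ is the closed unit ball, and sums of sets are Minkowski sums. The state dimension is $n\ge2$, and $\gamma=(n-1)/(n+1)$.

The plant of [1] is
$$\dot x=f(x)+Bu+B_w(t)w,\qquad \|w\|\le\bar w,\quad \|B_w(t)\|\le1. \tag{1}$$
A learned module turns each image into a *reading* $z\in\mathbb R^{n_r}$ with
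$$\|z-C_rx\|\le\bar\epsilon(x)\qquad\text{whenever }x\in X_{\rm safe}. \tag{2}$$
Here $C_r$ selects coordinates, and $\bar\epsilon\ge0$ covers both image noise and learning error. We take $X_{\rm safe}$ to be already restricted to the domain where perception is trusted.

We assume that $X_{\rm safe}$ and the initial set $X_0$ lie in a set $X$, and that $X$, $X_0$ and the input set $U\subset\mathbb R^{n_u}$ are compact and convex. The functions $f,\bar\epsilon$ are $\ell_0$-Lipschitz on $X$, with $\ell_0\ge1$. We extend them to $\mathbb R^n$ by nearest-point projection onto $X$.

### 3.1 Problem statement

**OFMP.** Given $T$ and a goal $G$, find a controller with inputs in $U$ that ensures $x(t)\in X_{\rm safe}$ on $[0,T]$ and $x(T)\in G$, for all $x(0)\in X_0$ and all disturbances and readings allowed by (1)–(2).

A *policy* is any causal map from piecewise continuous reading signals to measurable $U$-valued inputs. For given $z,u$, a *$\mu$-trajectory* on $[0,t]$ is an absolutely continuous $\xi$ with
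$$\xi(0)\in X_0+\mu\mathbb B,\qquad \dot\xi\in f(\xi)+Bu+\bar wB_w\mathbb B+\mu\mathbb B\ \text{ a.e.},$$
and $\|z-C_r\xi\|\le\bar\epsilon(\xi)+\mu$ on $[0,t)$.

A policy has *margin $\mu$* if all its $\mu$-trajectories satisfy $\xi(t)+\mu\mathbb B\subseteq X_{\rm safe}$ and, when $t=T$, $\xi(T)\in G$. It has *ambiguity at most $D$* if any two $\mu$-trajectories with the same readings stay within $D$ of each other. Every policy with margin $\mu$ has ambiguity at most $\operatorname{diam}X$.

### 3.2 Sampled problems

A *sampled problem* has a horizon $H$, compact sets $U$ and $X_0\subseteq X$ with $X$ convex, and constraints $S_0,\dots,S_H\subseteq X$. Its model is
$$z_k\in Z_k(x_k),\qquad x_{k+1}\in F_k(x_k,u_k).$$
The maps $F_k,Z_k$ are defined for all $x\in\mathbb R^n$ and have nonempty compact values. They are $\ell$-Lipschitz in each argument in the Hausdorff distance, with $\ell\ge1$.

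For given $(k,z,u)$, write $x\xrightarrow{\mu}x'$ if $z\in Z_k(x)+\mu\mathbb B$ and $x'\in F_k(x,u)+\mu\mathbb B$. A *$\mu$-run* for a history $(z_i,u_i)_{i<k}$ starts in $X_0+\mu\mathbb B$ and takes $k$ such steps. The *information set* $I_k^\mu$ consists of the endpoints of these runs.

A policy $u_k=\pi_k(z_0,\dots,z_k)$ has *margin $\mu$* if $I_k^\mu\subseteq S_k$ for all $k$ and all readings. It has *ambiguity at most $D$* if always $\operatorname{diam}I_k^\mu\le D$. It is *correct* if it has margin $0$.

A controller *uses $m$ bits* if it has at most $2^m$ internal states, and its input and next state are functions of $k$, $z_k$ and its current state. The clock and the read-only description of these functions are not counted.

The *convexity defect* at scale $D$ is the least $\omega$ such that $\operatorname{conv}X_0\subseteq X_0+\omega\mathbb B$ and
$$\sum_j\alpha_jF_k(x_j,u)\subseteq F_k(\bar x,u)+\omega\mathbb B,\qquad \sum_j\alpha_jZ_k(x_j)\subseteq Z_k(\bar x)+\omega\mathbb B$$
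for all $k,u$ and all convex combinations $\bar x=\sum_j\alpha_jx_j$ of points of $X$ in a common ball of radius $D$. For such points and a common $(k,z,u)$,
$$x_j\xrightarrow{\nu}x_j'\ \text{ for all }j\quad\Longrightarrow\quad \sum_j\alpha_jx_j\xrightarrow{\nu+\omega}\sum_j\alpha_jx_j'. \tag{3}$$

A function $\phi$ with $\kappa$-Lipschitz derivative on $X$ satisfies
$$\Big\|\sum_j\alpha_j\phi(x_j)-\phi(\bar x)\Big\|\le\frac\kappa2\sum_j\alpha_j\|x_j-\bar x\|^2\le\frac{\kappa D^2}2. \tag{4}$$
So models built from such functions, with convex $X_0$ and additive convex noise, have $\omega\le\kappa D^2/2$. Linear ones have $\omega=0$. The constraints $S_k$ need not be convex.

## 4 Method

We first define what the controller stores (Sec. 4.1) and bound the resulting estimate from both sides (Sec. 4.2). We then plan over the stored data (Sec. 4.3) and return to continuous time (Sec. 4.4). Proofs are in Appendix A.

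### 4.1 Compressing the observation history

Fix $0<\mu\le D$, and put $R=D/\mu$, $h=\mu/(16\ell)$ and $\nu=\mu/8$. Let $\Lambda=(h/\sqrt n)\mathbb Z^n$. Choose $h$-nets $\hat U\subseteq U$ and $\hat Z\subseteq\bigcup_kZ_k(X)$. Brackets $[\cdot]$ denote rounding to a nearest point of $\Lambda$, $\hat U$ or $\hat Z$.

Let $N\ge2$ bound $|\hat U|$, $|\hat Z|$ and the number of lattice points within $\nu$ of $X\cup\bigcup_kF_k(X,U)$. If the three sets being discretized have diameter at most $\Delta\ge\mu$, we can take
$$\log N=O\big((n+n_u+n_r)\log(2n\ell\Delta/\mu)\big).$$

For finite $Q\subset\mathbb R^n$ and $0<\lambda\le1$, define the convex set
$$K_\lambda(Q)=\{x:(1-\lambda)x+\lambda c\in\operatorname{conv}Q\text{ for some }c\in\operatorname{conv}Q\}.$$
A subset $Q\subseteq P$ is a *$\lambda$-kernel* of $P$ if $P\subseteq K_\lambda(Q)$.

**Lemma 1 (Kernels).** *There is an absolute constant $C_0\ge1$ such that, for $\lambda<1/2$, every finite $P\subset\mathbb R^n$ has a $\lambda$-kernel of size at most $(n+1)(C_0/\lambda)^{(n-1)/2}$. For $\lambda=1$, one point suffices.*

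Set $\lambda=C_0R^{-2/(n+1)}$ if this is below $1/2$, and $\lambda=1$ otherwise. Set $L=1+\lceil8\lambda R\rceil$. In both cases,
$$\text{kernel size}\le(n+1)R^\gamma,\qquad L\le2+16C_0R^\gamma. \tag{5}$$

A *compressed record* at time $k$ is
$$r=\big(Q;\ (c_i,z_i,u_i)_{s\le i<k}\big),$$
with $Q\subset\Lambda\cap X$, $z_i\in\hat Z$, $u_i\in\hat U$, and *anchors* $c_i$ among the lattice points counted by $N$. A *path* of $r$ is a lattice sequence $g_s,\dots,g_k$ such that:

- $g_s\in X_0+h\mathbb B$ if $s=0$, and $g_s\in K_\lambda(Q)$ if $s>0$;
- $g_i\in X$, $\|g_i-c_i\|\le D$ and $g_i\xrightarrow{\nu}g_{i+1}$ for $s\le i<k$.

The *estimate* $E(r)$ is the set of endpoints of paths. The initial record $r_0$ is empty, with $s=0$. The map $\mathrm{Update}(r,z,u)$ does the following, with ties broken by a fixed rule.

1. Append $(c_k,z,u)$, where $c_k\in E(r)$. Use a default anchor if $E(r)=\emptyset$.
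2. If there are now $2L$ triples, call the record *full* and compress it. Let $P$ be the set of middle points $g_{s+L}$ of its paths. Replace $Q$ by a smallest $\lambda$-kernel of $P$, delete the oldest $L$ triples, and increase $s$ by $L$.

The value of $s$ is determined by the clock.

As a fallback we also use the subset construction. A *plain record* is a set $E(r)\subset\Lambda$. It starts as $\Lambda\cap(X_0+h\mathbb B)$, and Update replaces it by its lattice successors under $\xrightarrow{\nu}$.

A record of either kind is *admissible* at time $k$ if
$$E(r)+h\mathbb B\subseteq S_k,\qquad \operatorname{diam}E(r)\le D.$$
An empty estimate is admissible.

### 4.2 Bounding the estimate from both sides

**Lemma 2 (No true state is lost).** *Let $x_0,\dots,x_k$ be a $0$-run for $(z_i,u_i)_{i<k}$, with $u_i\in\hat U$. Let $r_{i+1}=\mathrm{Update}(r_i,[z_i],u_i)$. If $r_0,\dots,r_{k-1}$ are admissible, then $[x_k]\in E(r_k)$.*

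**Lemma 3 (Errors do not accumulate).** *Use plain records, or use compressed records and assume $\omega\le\mu/8$. For every history in $\hat Z\times\hat U$, the resulting record satisfies $E(r_k)\subseteq I_k^{\mu/2}$.*

Lemma 3 is the central step. A path may start outside the true information set, because the kernel is coarse. Mixing it with weight $\lambda$ into a suitable second trajectory moves its start inside. Since $P$ was taken from the *middle* of a full record, that second trajectory also agrees with the next $L$ readings. We can therefore reduce its weight gradually to zero, at a cost of order $\lambda D/L$ per step. The exponent $\gamma$ comes from balancing the window length $\lambda R$ against the kernel size $\lambda^{-(n-1)/2}$.

### 4.3 Solving sampled problems

> **Algorithm 1.** Input: a sampled problem, $\mu$, $D$.
>
> 1. Use compressed records if $\omega\le\mu/8$, and plain records otherwise.
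> 2. Let $\mathcal W_H$ be the set of admissible records at time $H$.
> 3. For $k=H-1,\dots,0$, let $\mathcal W_k$ contain each admissible $r$ such that, for every $z\in\hat Z$, some $u\in\hat U$ has $\mathrm{Update}(r,z,u)\in\mathcal W_{k+1}$. Store one such input as $u_k(r,z)$.
> 4. If $r_0\notin\mathcal W_0$, report failure.
> 5. Otherwise return the controller that applies $u=u_k(r,[z_k])$ and replaces $r$ by $\mathrm{Update}(r,[z_k],u)$.

We charge unit cost for arithmetic and for the model queries $g\xrightarrow{\nu}g'$, $g\in X$, $g\in X_0+h\mathbb B$ and $g+h\mathbb B\subseteq S_k$. Any known upper bound may be used in place of $\omega$.

**Theorem 1 (Correctness, completeness and cost).** *For every sampled problem and $0<\mu\le D$:*

*(a) Any controller returned by Algorithm 1 is correct.*

*(b) A controller is returned if some policy has margin $\mu$ and ambiguity at most $D$.*

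*(c) The controller uses at most $m$ bits, and planning takes $H\,2^{O(m)}$ operations, where for an absolute constant $C_1$*
$$m=\begin{cases}C_1\,n\,R^{(n-1)/(n+1)}\log N&\text{if }\omega\le\mu/8,\\[2pt] (33\sqrt n\,\ell R)^n+\lceil\log_2N\rceil&\text{otherwise.}\end{cases}$$

The competing policy in (b) may be discontinuous and may have unbounded memory. Only that policy must keep the ambiguity below $D$, so it may rely on information-gathering maneuvers.

### 4.4 Solving the OFMP

Let $V=1+\bar w+\max_{X\times U}\|f(x)+Bu\|$, $H=\lceil8\ell_0VT/\mu\rceil$ and $\tau=T/H$. Let $W_k$ be the compact convex set of integrals $\int_{k\tau}^{(k+1)\tau}B_w(t)w(t)\,dt$ with $\|w\|\le\bar w$. Define
$$\begin{aligned}F_k(x,u)&=x+\tau(f(x)+Bu)+W_k+\ell_0V\tau^2\mathbb B,\\ Z_k(x)&=\tau\,(C_rx+\bar\epsilon(x)\mathbb B),\\ S_k&=\{x:x+\mu\mathbb B\subseteq X_{\rm safe}\},\end{aligned} \tag{6}$$
and intersect $S_H$ with $G$. Run Algorithm 1 with margin $\mu'=\mu\tau/2$. At runtime, give the controller $\tau z(k\tau)$ and hold its input for time $\tau$.

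**Theorem 2 (Correctness and completeness for the OFMP).** *Assume (1)–(2) and the compactness, convexity and Lipschitz conditions stated with them. Let $0<\mu\le\min\{1,T,D\}$. The procedure terminates, and:*

*(a) Any controller it returns solves the OFMP.*

*(b) It returns a controller if some causal policy has margin $\mu$ and ambiguity at most $D$. The ambiguity condition is automatic when $D\ge\operatorname{diam}X$.*

*(c) Suppose $f$ and $\bar\epsilon$ have $\kappa$-Lipschitz derivatives on $X$, and $8\kappa D^2\le\mu$. Then the controller uses at most $m$ bits and planning takes $(1+T)2^{O(m)}$ operations, with*
$$m=O\big((D/\mu^2)^{(n-1)/(n+1)}\log(2/\mu)\big).$$
*The constants depend on the plant, $\bar\epsilon$, $X$ and $U$, but not on $T$ or the obstacles.*

Part (a) is the safety and goal-reaching conclusion of [1, Thm. 2]. Part (b) covers any tube controller with inputs in $U$ and margin $\mu$, along with all other such policies. The constant OCM used in [1], when available, supplies a small $D$.

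**Lemma 4 (Ambiguity under an OCM).** *Let $f$ be $C^1$ on $X$. Suppose $W\succ0$, $\rho\ge0$ and $\lambda_e>0$ satisfy*
$$Wf'(x)+f'(x)^\top W-\rho C_r^\top C_r\preceq-2\lambda_eW\qquad(x\in X).$$
*Put $\sigma=\operatorname{diam}X_0+\bar w+\max_X\bar\epsilon$. Every policy with margin $\mu$ has ambiguity at most $c_e(\sigma+\mu)$, where $c_e$ depends only on $W,\rho,\lambda_e$.*

For $\mu\le\sigma$ we may then take $D=2c_e\sigma$, and the condition in Theorem 2(c) becomes $\mu\ge32\kappa c_e^2\sigma^2$. The required margin is of second order in the uncertainty.

## 5 Results

We give one example that separates our guarantee from tube planning, followed by two families on which its cost is essentially optimal.

### 2D vehicle passing a pole

Let $\dot x=(10,0)+u$, $U=[-1,1]^2$, $\bar w=0$, $C_r=I$ and $\bar\epsilon=0.01$. This plant has a constant CCM and OCM. Take $X_0=\mathbb B$, $X=[-10,10]^2$, $T=1/2$ and $G=\{x_1\ge3\}$. The obstacle is the disk of radius $0.01$ about $(4,0)$.

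The policy $u=(0,\operatorname{sign}z_2(0))$, with $\operatorname{sign}0=1$, has margin $0.01$. Indeed, its $0.01$-trajectories have $\xi_1\le3.52$ for $t\le1/4$, have $|\xi_2|\ge0.22$ afterwards, and end with $\xi_1>3.9$. So Theorem 2 applies, with $\kappa=0$ and $D=\operatorname{diam}X$.

Now take any controller with inputs in $U$. The trajectories from $(0,1)$ and $(0,-1)$ remain on opposite sides of the horizontal axis. The segment between them meets the axis at a point that moves continuously from $0$ to at least $4.5$, so it hits the obstacle. Hence no convex tube is collision-free. In particular, the ellipsoidal check in CORRT cannot succeed.

### Integrators with time-varying sensing

The Exponential Time Hypothesis (ETH) [18] implies that 3-SAT on $p$ variables cannot be decided in time $2^{o(p)}$.

**Theorem 3 (Both exponents are optimal).** *Fix $n\ge2$. Consider sampled problems with $\ell\le2$ in either class:*

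- *(A) $\omega=0$, with exponent $\theta=(n-1)/(n+1)$;*
- *(B) $\omega\le24n^{3/2}\mu$, with exponent $\theta=n$.*

*(a) There are instances with arbitrarily large $R$ and $H,N\le R^{O(1)}$ that admit a policy with margin $\mu$ and ambiguity at most $D$, but on which every correct controller needs $\Omega(R^\theta)$ bits.*

*(b) Under ETH, no planner satisfying Theorem 1(a)–(b) on the class runs in time $2^{o(R^\theta)}(HN)^{O(1)}$.*

The proof is in Appendix B. The instances are fully actuated, and the whole state is measured with bounded error at every step. In class (A) the plant is a single integrator.

| Convexity defect | Bits sufficient | Bits necessary in the worst case |
|---|---|---|
| $\omega\le\mu/8$ | $O(R^{(n-1)/(n+1)}\log R)$ | $\Omega(R^{(n-1)/(n+1)})$ |
| $\omega\le24n^{3/2}\mu$, or unrestricted | $O(R^n)$ | $\Omega(R^n)$ |

*Table 1. Controller memory for sampled problems with fixed $n$, $\ell\le2$ and $N\le R^{O(1)}$.*

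## 6 Discussion and Conclusion

On compact domains, the safety guarantee of [1] can be had without contraction metrics and together with completeness up to a margin. In discrete time, the memory exponent needed for this is $(n-1)/(n+1)$ when the margin dominates the convexity defect, and $n$ in general.

Several limitations remain. The planner enumerates records and stores a table exponential in $m$, so it is not a practical substitute for [1] or [4] on large systems. If (2) is estimated from data, safety holds only on the event that the estimate is valid. The lower bounds use time-varying sensors and constraints in discrete time, and we do not claim that Theorem 2(c) is optimal. The logarithmic gap in Table 1 is open.

# Appendix

## A Proofs

### Proof of Lemma 1

We use the theorem of [14]: for a convex body $K\subset\mathbb R^d$ with centroid at the origin and $0<\lambda<1/2$, there is a polytope $\Pi$ with at most $e^{O(d)}\lambda^{-(d-1)/2}$ vertices such that $(1-\lambda)K\subseteq\Pi\subseteq K$. For $d\ge2$, this count is at most $(C_0/\lambda)^{(d-1)/2}$ with $C_0$ absolute.

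If $P$ has affine dimension $d\ge2$, apply the theorem to $\operatorname{conv}P$ in its affine hull, with centroid $c$. Then $c\in\Pi$ and $(1-\lambda)P+\lambda c\subseteq\Pi$. By Carathéodory's theorem, each vertex of $\Pi$ is a convex combination of at most $n+1$ points of $P$. These points together form the kernel.

If $d\le1$, take the extreme points of $P$. The empty set is its own kernel. Finally, $K_1(Q)=\mathbb R^n$ for nonempty $Q$. ∎

### Proof of Lemma 2

For compressed records, we show inductively that $([x_s],\dots,[x_i])$ is a path of $r_i$. This holds for $i=0$.

Suppose it holds for some $i<k$. Admissibility gives $x_i,[x_i]\in X$ and $\|[x_i]-c_i\|\le D$. Since $x_i\in X$, we have $\|[z_i]-z_i\|\le h$. Rounding therefore changes each condition of the step by at most $(1+\ell)h\le\nu$, so $[x_i]\xrightarrow{\nu}[x_{i+1}]$ for the reading $[z_i]$. The path thus extends. If compression follows, then $[x_{s+L}]\in P\subseteq K_\lambda(Q)$, so its remaining part is a path of the new record.

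For plain records, the same rounding estimate gives the claim directly. ∎

### Proof of Lemma 3

For plain records, $E(r_k)\subseteq I_k^\nu$ by definition.

For compressed records we prove a stronger claim. It concerns every record arising along the history, including full records just before compression.

**Claim.** *Let $g$ be a convex combination of paths of a record $r$ with window $[s,k]$. If $s=0$, then $g_i\in I_i^{\mu/2}$ for all $i\le k$. If $s>0$, this holds for $s+L\le i\le k$.*

We induct on $s$. If $s=0$, then $g_0\in X_0+(h+\omega)\mathbb B$. At each time $i<k$, the combined points lie in $X\cap(c_i+D\mathbb B)$, so (3) gives $g_i\xrightarrow{\nu+\omega}g_{i+1}$. Since $h+\omega\le\nu+\omega\le\mu/4$, the claim holds.

Let $s>0$. Let $r^-$ be the full record, with window $[s-L,s+L]$, from which $P$ and $Q$ were computed. The induction hypothesis for $r^-$ at time $s$ gives
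$$\operatorname{conv}Q\subseteq\operatorname{conv}P\subseteq I_s^{\mu/2}.$$
Since $K_\lambda(Q)$ is convex, it contains $g_s$. Hence some $c\in\operatorname{conv}Q$ satisfies
$$(1-\lambda)g_s+\lambda c\in I_s^{\mu/2}. \tag{7}$$
As $Q\subseteq P$, we have $c=g'_s$ for a convex combination $g'$ of paths of $r^-$. Define
$$\alpha_i=\lambda\max\Big\{0,\,1-\frac{i-s}{L-1}\Big\},\qquad \xi_i=(1-\alpha_i)g_i+\alpha_ig'_i,$$
where $\xi_i=g_i$ for $i\ge s+L-1$. By (7), $\xi_s\in I_s^{\mu/2}$.

The records $r$ and $r^-$ share the triples with $s\le i<s+L$. For $s\le i\le s+L-2$, we can therefore apply (3) to the paths of both records at once:
$$\xi_i\xrightarrow{\nu+\omega}(1-\alpha_i)g_{i+1}+\alpha_ig'_{i+1}.$$
Both $g_{i+1}$ and $g'_{i+1}$ lie within $D$ of $c_{i+1}$. So the right side differs from $\xi_{i+1}$ by
$$\frac{\lambda}{L-1}\|g_{i+1}-g'_{i+1}\|\le\frac{2\lambda D}{8\lambda R}=\frac\mu4.$$
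Thus $\xi_i\xrightarrow{\mu/2}\xi_{i+1}$. For $s+L-1\le i<k$, the same relation follows from (3) applied to $g$ alone. Hence $\xi_i\in I_i^{\mu/2}$ for all $s\le i\le k$, which proves the claim.

Whenever $s>0$ we have $k\ge s+L$, so the claim covers all endpoints. ∎

### Proof of Theorem 1

(a) For any readings, the controller keeps $r_k\in\mathcal W_k$, so all its records are admissible. Lemma 2 gives $I_k^0\subseteq E(r_k)+h\mathbb B\subseteq S_k$.

(b) Let $\pi$ have margin $\mu$ and ambiguity at most $D$. For any readings in $\hat Z$, put $v_k=\pi_k(z_0,\dots,z_k)$ and generate records with $u_k=[v_k]$.

A $(\mu/2)$-run for the inputs $u_i$ is a $(\mu/2+\ell h)$-run for the inputs $v_i$. No reading constrains its last point, so moving that point by $h$ adds at most $h$ to the tolerance. Since $\mu/2+\ell h+h\le\mu$, Lemma 3 gives
$$E(r_k)+h\mathbb B\subseteq I_k^\mu\big((z_i,v_i)_{i<k}\big).$$
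The right side lies in $S_k$ and has diameter at most $D$. Every record generated this way is therefore admissible. By backward induction on $k$, each belongs to $\mathcal W_k$. In particular, $r_0\in\mathcal W_0$.

(c) By (5), a compressed record consists of $O(nR^\gamma)$ symbols from alphabets of size at most $N$. We enumerate only records of this size, so there are $N^{O(nR^\gamma)}$ per time step.

The sets $E(r)$ and $P$ are found by forward and backward search in a layered graph with at most $N$ vertices per layer. Membership in $K_\lambda(Q)$ is a linear feasibility problem with $n+2$ equations and at most $2N$ nonnegative variables. Enumerating bases solves it in $N^{O(n)}$ operations. Enumerating subsets then finds a smallest kernel in $N^{O(nR^\gamma)}$ operations. This gives the first case.

An admissible plain record is specified by one lattice point of $X$ and a subset of the lattice points within $D$ of it. There are at most $(2D\sqrt n/h+1)^n\le(33\sqrt n\,\ell R)^n$ such points. Updates take $N^{O(1)}$ operations. This gives the second case. ∎

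### Proof of Theorem 2

Our choices give
$$\frac{\mu}{16\ell_0V}\le\tau\le\frac{\mu}{8\ell_0V},$$
and (6) is a sampled problem with $\ell=2+\|B\|$.

(a) Suppose $x(k\tau)\in I_k^0$, which holds for $k=0$. By Theorem 1(a), the ball $x(k\tau)+\mu\mathbb B$ lies in $X_{\rm safe}$. The speed there is at most $V$, and $V\tau<\mu$. So the plant stays in this ball during the next interval.

On that interval, $\|f(x(t))-f(x(k\tau))\|\le\ell_0V\tau$, so $x((k+1)\tau)\in F_k(x(k\tau),u_k)$. Also, (2) gives $\tau z(k\tau)\in Z_k(x(k\tau))$. Hence $x((k+1)\tau)\in I_{k+1}^0$. By induction the plant is safe throughout, and $x(T)\in S_H\subseteq G$.

(b) Let $\pi$ be the given policy. Define a sampled policy by feeding $\pi$ the signal equal to $z_i/\tau$ on $[i\tau,(i+1)\tau)$, and letting $u_i$ be the mean of its output $u(t)$ on that interval. By causality, $u_i$ depends only on $z_0,\dots,z_i$. By convexity, $u_i\in U$.

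Take a $\mu'$-run $x_0,\dots,x_k$ of this policy. For some admissible $w$,
$$x_{i+1}=x_i+\int_{i\tau}^{(i+1)\tau}\big(f(x_i)+Bu(t)+B_w(t)w(t)+e_i\big)\,dt,$$
with $\|e_i\|\le\ell_0V\tau+\mu/2\le5\mu/8$. Let $\xi$ start at $x_0$ and have this integrand as its derivative. Then $\xi(i\tau)=x_i$, and $\|\xi(t)-x_i\|\le V\tau$ on the $i$th interval.

The curve $\xi$ violates the dynamics by at most $5\mu/8+\ell_0V\tau\le\mu$. It violates the reading bound by at most $\mu/2+(1+\ell_0)V\tau\le\mu$. So it is a $\mu$-trajectory of $\pi$. Consequently $x_k\in S_k$, and any two endpoints with the same readings are within $D$. Theorem 1(b) applies.

(c) Applying (4) to $f$ and $\bar\epsilon$ gives
$$\omega\le\tau\kappa D^2/2\le\tau\mu/16=\mu'/8.$$
Moreover, $D/\mu'\le32\ell_0VD/\mu^2$, $\log N=O(\log(2/\mu))$ and $H=O(T/\mu)$. Now apply Theorem 1(c). ∎

### Proof of Lemma 4

Two $\mu$-trajectories with the same readings have the same input, and both stay in $X$. Their difference satisfies $\dot e=\bar Ae+\delta$, where $\bar A$ is the average of $f'$ along the segment between them. Each of $\|\delta\|$, $\|C_re\|$ and $\|e(0)\|$ is at most $2(\sigma+\mu)$.

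For $v=e^\top We$, the averaged matrix inequality and Young's inequality give
$$\dot v\le-2\lambda_ev+\rho\|C_re\|^2+2e^\top W\delta\le-\lambda_ev+4\big(\rho+\|W\|/\lambda_e\big)(\sigma+\mu)^2.$$
The claim follows with $c_e^2=4\|W^{-1}\|\max\{\|W\|,\ \rho/\lambda_e+\|W\|/\lambda_e^2\}$. ∎

## B System models and proof of Theorem 3

Constants in this appendix depend only on $n$. The first $p$ readings will each reveal one bit about the information set, and the later constraints will force the controller to use these bits.

### Two models

For large $p$ we choose:

- a set $X_0\subseteq[-1,1]^n$ containing the points $\pm e_1,\dots,\pm e_n$ and $2p$ *marks* $q_i^\pm$, $1\le i\le p$;
- a map $\psi$ that acts coordinatewise by a $2$-Lipschitz function, and $1$-Lipschitz functions $\phi_1,\dots,\phi_p$;
- numbers $1\ge A\ge3d>0$, $\beta=d/(4n)$ and $\mu\le\beta$.

They have three properties.

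**(G1)** $\phi_i(q_i^\pm)=\pm A$, and $|\phi_i|\le A-3d$ at all other marks and all $\pm e_j$.

**(G2)** $\psi(q+y)=q+\psi(y)$ whenever $q$ is a mark or an integer vector.

**(G3)** Any sequence with $x_0\in X_0+\mu\mathbb B$ and $\|x_{k+1}-\psi(x_k)\|\le\mu$ stays within $\beta$ of one point of $X_0$ for $k\le2p$.

**Model A.** Take a small rational cube in $\mathbb R^{n-1}$ whose inverse stereographic image lies in the open positive orthant. A grid in this cube gives rational unit vectors $a_1,\dots,a_p$ at pairwise distances $\Omega(p^{-1/(n-1)})$. For a suitable rational $d\asymp p^{-2/(n-1)}$, all $\langle a_i,a_j\rangle$ with $i\ne j$ and all $\langle a_i,e_j\rangle$ lie in $[0,1-3d]$. Set
$$X_0=\mathbb B,\quad \psi=\mathrm{id},\quad q_i^\pm=\pm a_i,\quad \phi_i=\langle a_i,\cdot\rangle,\quad A=1,\quad \mu=\frac{\beta}{2p+1}.$$
Then (G1)–(G3) hold, and $1/\mu\asymp p^{(n+1)/(n-1)}$.

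**Model B.** Let $a=1/\lceil p^{1/n}\rceil$ and $X_0=a\mathbb Z^n\cap[-1,1]^n$. Choose distinct marks in $X_0\setminus\{\pm e_j\}$. In each coordinate, let $\psi$ equal $ja$ on $[ja-a/4,ja+a/4]$ for $j\in\mathbb Z$, and interpolate linearly in between. Set $A=a/2$, $d=a/6$, $\mu=\beta$, and
$$\phi_i(x)=(A-\|x-q_i^+\|)_+-(A-\|x-q_i^-\|)_+.$$
The two terms are nonzero on disjoint sets, so $\phi_i$ is $1$-Lipschitz. Properties (G1) and (G2) are immediate. Property (G3) holds because $\psi$ sends the $\mu$-ball about each point of $X_0$ to that point. Here $1/\mu\asymp p^{1/n}$.

### The planning problems

In either model, put $\phi_i=0$ for $i>p$ and define
$$F_k(x,u)=\{\psi(x)+u\},\qquad Z_k(x)=\big(\phi_{k+1}(x)+[-A+d,A-d]\big)\times\big(x+[-2,2]^n\big).$$
Model A has $\omega=0$. In Model B, we have $\|\psi(x)-x\|\le\sqrt n\,a/4$, $|\phi_i|\le a/2$, and $\operatorname{conv}X_0\subseteq X_0+(\sqrt n\,a/2)\mathbb B$. Hence $\omega\le\sqrt n\,a=24n^{3/2}\mu$. Both models have $\ell\le2$. With $D=3\sqrt n$, both have $R^\theta\asymp p$.

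A *literal* $(i,s)$, with $s=\pm1$, is true under $b\in\{\pm1\}^p$ if $b_i=s$. Let $\mathcal C=[-1-\beta,1+\beta]^n$. For a set $J$ of literals, define
$$\mathcal C(J)=\{x\in\mathcal C:\ s\phi_i(x)\ge-A+d/2\text{ for all }(i,s)\in J\}.$$
A *bay* is a set $o+\mathcal C(J)$ with center $o\in10\mathbb Ze_1$.

For $k\le p$, let $S_k=\mathcal C$, a bay with center $o_k=0$. For $p<k\le H\le2p$, the set $S_k$ will be a union of bays with distinct centers. Take $X$ and $U$ to be cubes containing, respectively, all bays and all differences of centers.

**Claim 1.** *Suppose that for every $b$, each $S_k$ has a bay whose literals are all true under $b$. Then some policy has margin $\mu$ and ambiguity at most $D$.*

*Proof.* Apply $u_k=0$ for $k<p$. Let $b_i$ be the sign of the first component of $z_{i-1}$, with $\operatorname{sign}0=1$. For $k>p$, choose a bay true under $b$, with center $o_k$, and apply $u_{k-1}=o_k-o_{k-1}$.

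For any $\mu$-run, (G2) shows that $x_k-o_k$ is a sequence as in (G3). So it stays in $\mathcal C$, and any two of its terms are within $2\beta$. The reading $z_{i-1}$ gives $b_i\phi_i(x_{i-1})\ge-A+d-\mu$. For $k>p$, it follows that
$$b_i\phi_i(x_k-o_k)\ge-A+d-3\beta\ge-A+d/2.$$
Thus every run lies in the chosen bay, whose diameter is at most $D$. ∎

Now fix a correct policy and a string $b$. Put
$$M=\{\pm e_j\}_{j\le n}\cup\{q_i^{b_i}\}_{i\le p},\qquad y_0=0,\qquad y_{k+1}=\psi(y_k)+u_k.$$
Give the policy the reading $(3d\,b_{k+1}/2,\ 0)$ for $k<p$. For $k\ge p$, give it $(0,o_k)$, where $o_k$ is the center of the bay containing $M+y_k$.

**Claim 2.** *These readings are well defined. For every $k$, we have $\|y_k-o_k\|_\infty\le\beta$, and the literals of that bay are true under $b$.*

*Proof.* We show inductively that $M+y_k\subseteq I_k^0$, which holds for $k=0$.

Given this inclusion, correctness yields $M+y_k\subseteq S_k$. In the sup norm, $M$ has diameter $2$ and distinct bays are more than $2$ apart. So $M+y_k$ lies in one bay. The points $\pm e_j$ force $\|y_k-o_k\|_\infty\le\beta$, and hence $\|y_k-o_k\|\le d/4$. The bay cannot have a literal $(i,-b_i)$, because
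$$-b_i\phi_i(q_i^{b_i}+y_k-o_k)\le-A+d/4.$$

It remains to check that the reading at time $k$ is allowed at every point of $M+y_k$. Its second component is, since $1+\beta\le2$. For $k\ge p$, so is its first. For $k<p$ and $i=k+1$, (G1) puts the values of $b_i\phi_i$ on $M+y_k$ in $[-A+11d/4,\ A+d/4]$. All of these are within $A-d$ of $3d/2$. Finally, (G2) gives $M+y_{k+1}\subseteq I_{k+1}^0$. ∎

### Proof of Theorem 3(a)

We use the standard fooling argument from one-way communication complexity. Let $H=2p$. For $1\le i\le p$, let $S_{p+i}$ consist of the two bays $10s\,e_1+\mathcal C(\{(i,s)\})$, $s=\pm1$. Claim 1 gives a policy with margin $\mu$ and ambiguity at most $D$. For any correct controller, Claim 2 forces $o_{p+i}=10b_ie_1$.

Suppose two strings $b\ne b'$ lead to the same internal state at time $p$. Let $i$ be the first index where they differ. The readings at times $p,\dots,p+i-1$ agree, so the inputs $u_{p+i-1}$ agree. The two values of $y_{p+i-1}$ are within $2\beta$ in the sup norm, so the two values of $y_{p+i}$ are within $4\beta$. But these lie within $\beta$ of opposite centers, which are $20$ apart. This is a contradiction.

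The controller therefore has at least $2^p$ states. Since $p\asymp R^\theta$ and $H,N=p^{O(1)}$, part (a) follows. ∎

### Proof of Theorem 3(b)

Take a 3-CNF formula on $p$ variables, with $O(p^3)$ distinct clauses. Let $H=p+1$. Give $S_{p+1}$ one bay $10j\,e_1+\mathcal C(J_j)$ for each clause $j$, where $J_j$ contains the negations of the literals of that clause.

If the formula is unsatisfiable, every $b$ falsifies some clause. Claim 1 then gives a policy with margin $\mu$ and ambiguity at most $D$, so the planner must succeed. If some $b$ satisfies the formula, no final bay is true under $b$. By Claim 2 no correct policy exists, so the planner must fail.

The instance has a rational description computable in polynomial time, with $HN=p^{O(1)}$ and $R^\theta\asymp p$. A planner running in time $2^{o(R^\theta)}(HN)^{O(1)}$ would thus decide 3-SAT in time $2^{o(p)}$, contradicting ETH. ∎
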